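# The Optimal Error Exponent of Locally Private Approximate Near Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal error exponent of approximate near neighbor search on the unit sphere of $\mathbb R^d$, in the non-interactive local model of differential privacy with public randomness. Fix similarity thresholds $0\le\beta<\alpha<1$, a recall $P\in(0,1)$, and $\delta<P/2$. As $\min\{\varepsilon,d\}\to\infty$, the smallest worst-case false positive rate of an $(\varepsilon,\delta)$-private data structure is

$$\left(\rho+(1-\rho)e^{2\varepsilon/d}\right)^{-d/2}e^{\pm o(\min\{\varepsilon,d\})},\qquad \rho=\frac{(1-\alpha^2)(1-\beta^2)}{(1-\alpha\beta)^2}.$$

No relation between $\varepsilon$ and $d$ is assumed. The previous lower bound, due to Aumüller and Jensen, is of order $e^{-\varepsilon}$. Our proof rests on an entropy inequality for spherical means, and a data structure with pure privacy attains the bound.

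**Keywords:** approximate near neighbor search, local differential privacy, lower bounds, spherical means

## 1 Introduction

A service that matches users by similarity has to find the users whose vectors are close to a query. In the local model it sees only one randomized report per user, so a search that finds most close users also returns some far ones. We ask how many.

Aumüller and Jensen [4] formalized this as the $(\alpha,\beta,P)$-ANN problem. By comparing one close input with one far input, they showed that $(\varepsilon,\delta)$-local differential privacy (LDP) forces a false positive rate of at least $(P-\delta)e^{-\varepsilon}$. This bound depends on neither the thresholds nor the dimension. They went on to study a metric notion of privacy, and named stronger error bounds as a direction for future work.

In this paper, we (i) prove a lower bound for all non-interactive LDP data structures (Section 3), using (ii) an entropy inequality on the sphere (Section 4). We (iii) give a matching data structure, HashedTop-1 (Section 5), and (iv) derive the optimal exponent and its consequences (Section 6). Section 8 discusses related work.

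For fixed $\alpha,\beta,P$, fixed $\delta<P/2$, and $\min\{\varepsilon,d\}\to\infty$, the optimal worst-case rate is as follows.

| Regime | Optimal false positive rate |
|---|---|
| $\varepsilon\ll d$ | $\exp\left(-(1+o(1))\left(\frac{\alpha-\beta}{1-\alpha\beta}\right)^2\varepsilon\right)$ |
| $\varepsilon=\Theta(d)$ | $(\rho+(1-\rho)e^{2\varepsilon/d})^{-d/2}e^{\pm o(d)}$ |
| $\varepsilon\gg d$ | $e^{-\varepsilon}\left(\frac{1-\alpha\beta}{\alpha-\beta}\right)^{d}e^{\pm o(d)}$ |

The earlier bound therefore has the right leading exponent only when $\varepsilon/d\to\infty$. For the thresholds $(0.5,0.3)$ used in [4], it understates the budget needed in high dimension by an asymptotic factor of about 18.

The number $\rho$ is also the exponent of the *non-private* Top-1 data structure [2], whose error on $n$ users is at most $n^{\rho+o(1)}$. For $d=\omega(\log n)$, we show that a budget of $\log n$ suffices to match this guarantee and is necessary up to a factor $1-o(1)$.

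## 2 Preliminaries

### 2.1 Problem Statement

Each user $i\in[n]$ holds a vector $\mathbf x_i\in\mathbb S^{d-1}$. A public random string $\omega$ is drawn, and user $i$ sends one report $\mathcal M_i(\mathbf x_i,\omega)$, computed with independent private coins. The operation $\mathtt{search}(\mathbf q)$ returns a subset of $[n]$. It may be any measurable randomized function of $\omega$, all reports, and $\mathbf q\in\mathbb S^{d-1}$. The dataset and the query are fixed independently of all random choices.

Following [4], a data structure is *$P$-accurate* if, for every dataset and query, each user with $\langle\mathbf x_i,\mathbf q\rangle\ge\alpha$ is returned with probability at least $P$. Its worst-case false positive rate at threshold $\beta$ is

$$\mathrm{err}_\beta=\frac1n\sup_{\mathbf x_1,\dots,\mathbf x_n,\mathbf q}\mathbb E\,\big|\{i\in\mathtt{search}(\mathbf q):\langle\mathbf x_i,\mathbf q\rangle<\beta\}\big|.$$

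Throughout, $0\le\beta<\alpha<1$, $P\in(0,1)$ and $0\le\delta<P/2$ are fixed. Asymptotic terms are uniform in $n$, and logarithms are natural. Note that $\mathrm{err}_\beta\ge\mathrm{err}_0$ and $1-\rho=(\alpha-\beta)^2/(1-\alpha\beta)^2$.

Both of our bounds are stated in terms of a parameter $v\ge0$ and the quantities

$$\bar v(\beta)=\frac{1-\beta^2}{(\alpha-\beta)^2},\qquad F_v(\beta)=\Big(1-\frac{v}{\bar v(\beta)}\Big)_+^{d/2},\qquad G_v=e^{-\varepsilon}\big(1+(1-\alpha^2)v\big)^{d/2}.$$

### 2.2 Differential Privacy

**Definition 2.1.** Let $\mathcal P_{\mathbf x}$ be the law of the pair $(\omega,\mathcal M(\mathbf x,\omega))$. The mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-LDP* if $\mathcal P_{\mathbf x}(E)\le e^\varepsilon\mathcal P_{\mathbf x'}(E)+\delta$ for all inputs $\mathbf x,\mathbf x'$ and events $E$. A data structure is $(\varepsilon,\delta)$-LDP if every $\mathcal M_i$ is.

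Our lower bound needs only this definition. Our construction is $(\varepsilon,0)$-LDP for every fixed value of $\omega$.

**Lemma 2.1.** *For an $(\varepsilon,\delta)$-LDP mechanism, let $\Lambda$ be the minimum of the measures $\mathcal P_{\mathbf e_1}$ and $\mathcal P_{-\mathbf e_1}$. Then $\mathcal P_{\mathbf x}(E)\le e^\varepsilon\Lambda(E)+2\delta$ for all $\mathbf x$ and $E$.*

*Proof.* Split $E$ according to which of the two densities is smaller, and apply Definition 2.1 to each part. □

### 2.3 Averaging on the Sphere

Unmarked integrals are over the uniform probability measure $\mu$ on $\mathbb S^{d-1}$. The operators $\nabla,\operatorname{div},\Delta$ act on the sphere. We take $d$ large, write $D=d-3$, and use two averages:

- The *spherical mean* is $M_th(\mathbf x)=\mathbb E\,h(t\mathbf x+\sqrt{1-t^2}\,\mathbf u)$, where $\mathbf u$ is a uniform unit vector orthogonal to $\mathbf x$.
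- The *heat semigroup* is $T_a=e^{a\Delta/D}$. It moves $\mathbf x$ to a random point whose inner product with $\mathbf x$ concentrates at $e^{-a}$ (Lemma A.2).

For a probability density $f$, let $\operatorname{Ent}f=\int f\log f$. For $-1<t<\alpha$ and $r\in[0,1]$, let

$$\Psi_{\alpha,t}(r)=\frac12\log\left(1+\frac{(1-\alpha^2)(1-t^2)}{(\alpha-t)^2}(1-r)\right).$$

We write $\mathbb E_{t\in I}$ for the uniform average over an interval $I$.

**Definition 2.2.** A function $h:\mathbb S^{d-1}\to(0,1/d]$ is *$L$-regular* if $\log h$ is the restriction of a smooth, convex, $LD$-Lipschitz function on $\mathbb R^d$.

## 3 An LDP Lower Bound for $(\alpha,\beta,P)$-ANN

**Theorem 3.1.** *Let $0\le v\le\bar v(\beta)$. If a $P$-accurate $(\varepsilon,\delta)$-LDP data structure has $\mathrm{err}_\beta\le F_v(\beta)$, then $\mathrm{err}_0\ge G_v\,e^{-o(d)}$. The term $o(d)$ is uniform in $v$, $\varepsilon$ and the data structure.*

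The idea is to fix one report and consider the queries that accept it. The report serves an input well if many queries close to that input accept it and very few far ones do. The next lemma, proved in Section 4, says that the well-served inputs have much smaller measure than the accepting queries. Privacy then limits how often a report can serve its own input well.

**Lemma 3.2.** *Fix $\alpha=e^{-a}\in(0,1)$, a compact interval $I\subset(-1,\alpha)$ of positive length, $L\ge1$, and $\theta,r\in(0,1]$. For an $L$-regular $h$, let*

$$A=\{\mathbf x: T_ah(\mathbf x)\ge\theta/d\ \text{ and }\ \mathbb E_{t\in I}M_th(\mathbf x)\le r^{d/2}\}.$$

*Then, uniformly in $h$,*

$$\mu(A)\le\exp\Big(-d\min_{t\in I}\Psi_{\alpha,t}(r)+o(d)\Big)\int h.$$

*Proof of Theorem 3.1.* It suffices to treat a fixed $v<\bar v(\beta)$. Indeed, rounding $v$ down to a finite grid in $[0,\bar v(\beta))$ preserves the hypothesis, and changes $\log G_v$ by at most $d/2$ times the mesh.

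Put $r=1-v/\bar v(\beta)$ and $\theta=(P-2\delta)/2$. Fix a small $\iota>0$, and let $e^{-a}=\alpha+2\iota$ and $I=[\beta-3\iota,\beta-2\iota]$.

*Smoothing.* Let $V$ be the Markov kernel that moves $\mathbf y$ to a point $\mathbf q$ with density proportional to $e^{LD\langle\mathbf y,\mathbf q\rangle}$. Then

$$\Pr[\|\mathbf q-\mathbf y\|>\iota]\le\frac{e^{-3LD\iota^2/8}}{\mu\{\mathbf q:\|\mathbf q-\mathbf y\|\le\iota/2\}}.$$

The denominator is $e^{-O(d)}$ by Lemma A.1. We can therefore fix $L$ so that this probability is at most $(r/2)^{d/2}$.

*The hard dataset.* Draw $\mathbf x$ uniformly, $t$ uniformly from $I$, $\mathbf y$ uniformly subject to $\langle\mathbf x,\mathbf y\rangle=t$, and $\mathbf q$ from $V(\mathbf y,\cdot)$. Condition on $\|\mathbf q-\mathbf y\|\le\iota$. Then $\langle\mathbf x,\mathbf q\rangle<\beta$, and $\mathbf q$ is uniform by symmetry. Let $\mathcal D_{\mathbf q}$ be the law of $\mathbf x$ given $\mathbf q$. Let $\mathcal D'_{\mathbf q}$ be the point mass at whichever of $\pm\mathbf e_1$ has negative inner product with $\mathbf q$. This is defined for almost every $\mathbf q$.

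Take a uniform query $\mathbf q$, and let all users draw their vectors independently from $(\mathcal D_{\mathbf q}+\mathcal D'_{\mathbf q})/2$. Let $Q_i$ and $Q_i'$ be the probabilities that user $i$ is returned, given that it draws from the first and the second component respectively. Their averages over $i$ are at most $2\,\mathrm{err}_\beta$ and $2\,\mathrm{err}_0$. By Markov's inequality, some user $i$ has

$$Q_i\le6\,\mathrm{err}_\beta,\qquad Q_i'\le6\,\mathrm{err}_0.$$

Fix this user, and let $z$ denote the public string together with its report. Let $g_z(\mathbf q)$ be the probability that $\mathtt{search}(\mathbf q)$ returns $i$ given $z$, when the other users draw their vectors as above.

Put $h_z=Vg_z/d$. Unless $g_z$ vanishes almost everywhere, $h_z$ is $L$-regular, because $\log h_z$ is a log-Laplace transform of a measure on the sphere of radius $LD$. Let $A_z$ be the set in Lemma 3.2 for $h_z$, with $\alpha+2\iota$ in place of $\alpha$. If $h_z=0$, this set is empty.

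*Reports often serve their own input well.* Let $\mathbf X$ be uniform and $Z\sim\mathcal P_{\mathbf X}$. Moving $\mathbf X$ by $T_a$ and then by $V$ gives a query with inner product at least $\alpha$, with probability $1-o(1)$. Accuracy therefore gives $\mathbb E[T_aVg_Z(\mathbf X)]\ge P-o(1)$. Since $g_Z\le1$, the first condition defining $A_Z$ holds at $\mathbf X$ with probability at least $P-\theta-o(1)$.

For the second condition,

$$\mathbb E\big[\mathbb E_{t\in I}M_th_Z(\mathbf X)\big]\le\frac{Q_i+(r/2)^{d/2}}d\le\frac{7r^{d/2}}d.$$

So it fails with probability at most $7/d$, and $\Pr[\mathbf X\in A_Z]\ge P-\theta-o(1)$.

*Privacy.* Apply Lemma 2.1 to the event $\{z:\mathbf x\in A_z\}$ and average over $\mathbf x$. Since $P-\theta-2\delta=\theta$, we get

$$\theta-o(1)\le e^\varepsilon\int\mu(A_z)\,d\Lambda(z).$$

The measure $\Lambda$ is dominated by both $\mathcal P_{\mathbf e_1}$ and $\mathcal P_{-\mathbf e_1}$, so $\iint g_z\,d\mu\,d\Lambda(z)\le Q_i'$. Also $\int h_z=\frac1d\int g_z$. Lemma 3.2 now yields

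$$\mathrm{err}_0\ge\exp\Big(-\varepsilon+d\min_{t\in I}\Psi_{\alpha+2\iota,t}(r)-o(d)\Big).$$

As $\iota\to0$, the minimum tends to $\Psi_{\alpha,\beta}(r)=\frac12\log(1+(1-\alpha^2)v)$. □

## 4 The Entropy Inequality and its Proof

**Theorem 4.1.** *Fix $\alpha=e^{-a}$, $I$ and $L$ as in Lemma 3.2. There is a constant $C_0=C_0(\alpha,I)$ such that every $L$-regular $h$ and every bounded probability density $f$ satisfy*

$$\int f\;\mathbb E_{t\in I}\Psi_{\alpha,t}\big((M_th)^{2/D}\big)\le\frac{\operatorname{Ent}f-\operatorname{Ent}T_af}{D}+\frac{C_0}D\int f\,T_a\log\frac1h+o(1).$$

*The term $o(1)$, as $d\to\infty$, is uniform in $f$ and $h$.*

We will run the heat flow backwards from $T_af$ to $f$, while moving $t$ from 1 to a point of $I$. Along a suitable curve, the left side grows no faster than the entropy divided by $D$, up to small errors.

### 4.1 Spherical means

Fix an $L$-regular $h$, and define the following functions of $(\mathbf x,t)$:

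$$s=1-t^2,\qquad N=s\,(M_th)^{2/D},\qquad w=\tfrac12\log N,\qquad\lambda=-\partial_tw.$$

Let $\mathbb E_*$ be the expectation over $\mathbf u$ reweighted in proportion to $h(t\mathbf x+\sqrt s\,\mathbf u)$. Put

$$\mathbf b=\sqrt s\,\mathbb E_*\mathbf u,\qquad p=t-\lambda(s-\|\mathbf b\|^2).$$

Thus $\mathbf b$ is a smooth tangent vector field. We also need a finite-difference version of $\lambda$, which varies more slowly in $\mathbf x$:

$$\tilde\lambda(\mathbf x,t)=\sqrt D\,\big(w(\mathbf x,t)-w(\mathbf x,t+D^{-1/2})\big).$$

**Lemma 4.2.** *Let $J\subset(-1,1)$ be a compact interval. There is $C=C(J,L)$ such that the following hold for large $d$, all $\mathbf x$, and $t\in J$.*

(a) $\nabla w=\lambda\mathbf b-\partial_t\mathbf b/D$ *and* $\operatorname{div}\mathbf b=-Dp+\langle\mathbf b,\partial_t\mathbf b\rangle$.

(b) $\|\mathbf b\|^2\le s-N$.

(c) $|\lambda|,|\tilde\lambda|,\|\nabla w\|\le C$ *and* $\|\nabla\tilde\lambda\|\le C\sqrt D$.

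(d) $\int_J\|\partial_t\mathbf b\|\,dt\le C\sqrt D$ *and* $\int_J|\lambda-\tilde\lambda|\,dt\le C/\sqrt D$.

*Proof.* (a) For uniform $\mathbf y$, the inner product $\langle\mathbf x,\mathbf y\rangle$ has density $c_ds^{D/2}$. Hence, for smooth $\chi$ with compact support in $(-1,1)$,

$$\int\chi(\langle\mathbf x,\mathbf y\rangle)h(\mathbf y)\,d\mu(\mathbf y)=c_d\int\chi\,e^{Dw}dt,$$

$$\int\chi(\langle\mathbf x,\mathbf y\rangle)\,(\mathbf y-\langle\mathbf x,\mathbf y\rangle\mathbf x)\,h(\mathbf y)\,d\mu(\mathbf y)=c_d\int\chi\,e^{Dw}\mathbf b\,dt.$$

As a function of $\mathbf x$, the inner product $t=\langle\mathbf x,\mathbf y\rangle$ has gradient $\mathbf y-t\mathbf x$, of squared norm $s$, and Laplacian $-(d-1)t$. Take the gradient of the first identity and the divergence of the second, and integrate by parts in $t$. Since $\chi$ is arbitrary,

$$\nabla e^{Dw}=-\partial_t(e^{Dw}\mathbf b),$$

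$$\operatorname{div}(e^{Dw}\mathbf b)=-\partial_t(se^{Dw})-(d-1)te^{Dw}=D(s\lambda-t)e^{Dw}.$$

The first equation is the formula for $\nabla w$. Substituting it into the second gives the formula for $\operatorname{div}\mathbf b$.

(b) Let $U$ be the coordinate of $\mathbf u$ in the direction of $\mathbf b$, or in any tangent direction if $\mathbf b=0$. Its density is $c_{d-1}(1-U^2)^{(D-1)/2}$. By Jensen's inequality, $h\le1/d$, and Lemma A.1,

$$M_th\cdot(1-\|\mathbf b\|^2/s)^{-D/2}\le M_th\cdot\mathbb E_*(1-U^2)^{-D/2}\le\frac{\mathbb E(1-U^2)^{-D/2}}d=\frac{\pi c_{d-1}}d\le1.$$

Raising this to the power $2/D$ gives (b).

(c) We work on a compact interval slightly larger than $J$. Write $\phi(t)=\log h(t\mathbf x+\sqrt s\,\mathbf u)$. The curve $t\mapsto t\mathbf x+\sqrt s\,\mathbf u$ has bounded first and second derivatives. Regularity therefore gives $|\phi'|\le CD$ and $\phi''\ge-CD$. The first of these bounds $\lambda$ and $\tilde\lambda$.

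A planar rotation moves every point of the sphere by at most its angle. So $\log M_th$ is $LD$-Lipschitz in geodesic distance, and $\|\nabla w\|\le L$. It follows that $\|\nabla\tilde\lambda\|\le2L\sqrt D$.

(d) Differentiating twice,

$$D\,\partial_t^2w=\tfrac D2(\log s)''+\mathbb E_*\phi''+\operatorname{Var}_*\phi'\ge\operatorname{Var}_*\phi'-CD.$$

Since $\partial_tw$ is bounded, integration gives $\int|\partial_t^2w|\,dt=O(1)$ and $\int\operatorname{Var}_*\phi'\,dt=O(D)$. The first estimate proves the claim about $\lambda-\tilde\lambda$, because $\tilde\lambda$ averages $\lambda$ over a window of length $D^{-1/2}$. Next,

$$\partial_t\mathbf b=-\frac ts\mathbf b+\sqrt s\operatorname{Cov}_*(\mathbf u,\phi'),$$

so $\|\partial_t\mathbf b\|\le C+\sqrt{\operatorname{Var}_*\phi'}$. The second estimate and Cauchy–Schwarz finish the proof. □

### 4.2 The interpolation curve

For $\sigma\in(0,a]$ and $c>0$, define

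$$\gamma=c\sinh\sigma,\qquad t=e^{-\sigma}-\gamma,\qquad K=\frac1{1-e^{-2\sigma}},\qquad\nu=t+2K\gamma.$$

Let $c$ range over the interval $[c_1,c_2]\subset(0,\infty)$ for which the value of $t$ at $\sigma=a$ ranges over $I$. A dot denotes the derivative in $\sigma$ at fixed $c$ and $\mathbf x$. Direct calculation gives

$$\dot t=-\nu,\qquad K\gamma^2=\tfrac12c^2e^\sigma\sinh\sigma,\qquad\frac{d}{d\sigma}\log(K\gamma^2)=2K,\qquad Ks-t\nu=K(1-te^{-\sigma})^2.\tag{1}$$

The next lemma is purely algebraic. It treats $\lambda$ and $N$ as free parameters, and $z$ stands for $\|\mathbf b\|^2$. Put $\Gamma=s-N+K\gamma^2$ and $p=t-\lambda(s-z)$, and let

$$\mathcal E(\Theta,z)=K(s-N)-t\nu+N\lambda\nu+\Theta p-\frac{(\Theta-N\lambda)^2z}{4\Gamma}.$$

**Lemma 4.3.** *Fix $\sigma_0\in(0,a)$ and $C,\zeta>0$. Consider the compact set of parameters with $\sigma\in[\sigma_0,a]$, $c\in[c_1,c_2]$, $|\lambda|\le C$ and $0\le N\le s$. There is a smooth function $\Theta(\sigma,c,\lambda,N)$, independent of $d$, such that on this set $\mathcal E(\Theta,z)\ge-\zeta\Gamma$ for all $z\in[0,s-N]$.*

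*Proof.* We first show that $\sup_\Theta\mathcal E(\Theta,z)\ge0$ for each such $z$. If $z>0$, the supremum equals

$$K(s-N)-t\nu+N\lambda(\nu+p)+\Gamma p^2/z.$$

With the other variables fixed, this is affine in $N\in[0,s-z]$, so it suffices to check the endpoints.

- At $N=0$, it is at least $Ks-t\nu$, which is nonnegative by (1).
- At $N=s-z$, we have $N\lambda=t-p$ and $\Gamma=z+K\gamma^2$. The expression becomes $Kz+p(t-\nu)+K\gamma^2p^2/z=K(z-\gamma p)^2/z\ge0$.

If $z=0$ and $p\ne0$, the supremum is infinite. If $z=p=0$, then $\lambda=t/s$ and $\mathcal E=(1-N/s)(Ks-t\nu)\ge0$.

The function $\mathcal E$ is concave in $\Theta$ and affine in $z$. By the minimax theorem (Lemma A.3), each parameter point has a value $\Theta$ with

$$\min\{\mathcal E(\Theta,0),\mathcal E(\Theta,s-N)\}>-\zeta\Gamma.$$

By continuity, the same value works in a neighborhood of that point. Take a finite subcover and average these values with a smooth partition of unity. Concavity in $\Theta$ preserves the inequality. □

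### 4.3 Proof of Theorem 4.1

Let $c$ be uniform on $[c_1,c_2]$, and evaluate the functions of Section 4.1 at $t=t(\sigma,c)$. Define

$$f_\sigma=T_{a-\sigma}f,\qquad H=\frac12\log\frac\Gamma{K\gamma^2},\qquad\Phi(\sigma)=\mathbb E_c\int f_\sigma H.$$

Then $\Phi$ is continuous on $(0,a]$, and $\Phi(a)$ is the left side of the theorem. For $\sigma<a$, the density $f_\sigma$ is smooth and positive. With $\boldsymbol\xi=\nabla\log f_\sigma/D$, integration by parts gives

$$\dot\Phi=\mathbb E_c\int f_\sigma\big(\dot H+\langle\boldsymbol\xi,\nabla H\rangle\big),\qquad\frac1D\frac d{d\sigma}\operatorname{Ent}f_\sigma=\int f_\sigma\|\boldsymbol\xi\|^2.\tag{2}$$

*The derivative.* Fix small $\sigma_0,\zeta>0$. For $\sigma\in[\sigma_0,a]$, the value $t$ lies in $J=[\min I,e^{-\sigma_0}]$ and $\Gamma$ is bounded away from zero. In this step, implicit constants may depend on $\sigma_0$ and $\zeta$.

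We have $\dot s=2t\nu$ and $\dot N=2N\lambda\nu$. By (1) and Lemma 4.2(a),

$$\Gamma\dot H=t\nu-N\lambda\nu-K(s-N),\qquad\Gamma\nabla H=-N\lambda\mathbf b+N\partial_t\mathbf b/D.$$

Take $\Theta$ from Lemma 4.3, with $C$ from Lemma 4.2. Put $\tilde\Theta=\Theta(\sigma,c,\tilde\lambda,N)$ and $\vartheta=\tilde\Theta/\Gamma$. Completing the square shows that

$$(\tilde\Theta-N\lambda)\langle\mathbf b,\boldsymbol\xi\rangle\le\Gamma\|\boldsymbol\xi\|^2+\frac{(\tilde\Theta-N\lambda)^2\|\mathbf b\|^2}{4\Gamma}.$$

Combining the last two displays,

$$\dot H+\langle\boldsymbol\xi,\nabla H\rangle+\vartheta\big(\langle\mathbf b,\boldsymbol\xi\rangle-p\big)\le\|\boldsymbol\xi\|^2-\frac{\mathcal E(\tilde\Theta,\|\mathbf b\|^2)}\Gamma+\frac{\|\boldsymbol\xi\|\,\|\partial_t\mathbf b\|}{D\Gamma}.\tag{3}$$

By Lemma 4.2(b), Lemma 4.3, and the smoothness of $\Theta$, the middle term on the right is at most $\zeta+O(|\lambda-\tilde\lambda|)$.

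The extra term on the left has a small integral. Indeed, $\int\operatorname{div}(f_\sigma\vartheta\mathbf b)=0$ and Lemma 4.2(a) give

$$\int f_\sigma\vartheta\big(\langle\mathbf b,\boldsymbol\xi\rangle-p\big)=-\frac1D\int f_\sigma\big(\vartheta\langle\mathbf b,\partial_t\mathbf b\rangle+\langle\mathbf b,\nabla\vartheta\rangle\big).\tag{4}$$

Here $\|\mathbf b\|\le1$, and Lemma 4.2(c) gives $|\vartheta|=O(1)$ and $\|\nabla\vartheta\|=O(\sqrt D)$.

For fixed $\sigma\ge\sigma_0$, the random variable $t$ has bounded density on $J$. By Lemma 4.2(d), at every $\mathbf x$,

$$\mathbb E_c\|\partial_t\mathbf b\|=O(\sqrt D),\qquad\mathbb E_c|\lambda-\tilde\lambda|=O(D^{-1/2}).$$

Neither $f_\sigma$ nor $\boldsymbol\xi$ depends on $c$. Integrate (3) against $f_\sigma$, average over $c$, and use (4) and $\|\boldsymbol\xi\|\le1+\|\boldsymbol\xi\|^2$. This gives

$$\dot\Phi\le\big(1+O(D^{-1/2})\big)\int f_\sigma\|\boldsymbol\xi\|^2+\zeta+O(D^{-1/2}).$$

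Now integrate over $[\sigma_0,a)$, using (2) and $\operatorname{Ent}T_af\le\operatorname{Ent}f_\sigma\le\operatorname{Ent}f$. Since $\Phi(a)$ is bounded in terms of $\alpha$ and $I$, dividing by the factor $1+O(D^{-1/2})$ costs only $o(1)$. Thus

$$\Phi(a)\le\Phi(\sigma_0)+\frac{\operatorname{Ent}f-\operatorname{Ent}T_af}D+a\zeta+o(1).\tag{5}$$

*The starting value.* In this step, constants do not depend on $\sigma_0$ or $\zeta$. We have $s\le2(1-t)\le2(1+c)\sinh\sigma$. By (1),

$$\frac{s}{K\gamma^2}\le C_0:=\frac{4(1+c_2)}{c_1^2}.$$

Using $\log(1+y)\le y$, then $1-y\le\log(1/y)$, and then the Lipschitz bound on $\log h$, we get at $\sigma=\sigma_0$

$$H\le\frac{C_0}2\big(1-(M_th)^{2/D}\big)\le\frac{C_0}D\log\frac1{M_th}\le\frac{C_0}D\log\frac1h+O(\sqrt{\sigma_0}).$$

By Lemma A.2, $|T_{\sigma_0}\log h-\log h|=O(D\sqrt{\sigma_0})$. Since the semigroup is self-adjoint,

$$\Phi(\sigma_0)\le\frac{C_0}D\int f\,T_a\log\frac1h+O(\sqrt{\sigma_0}).$$

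Insert this into (5). Letting $d\to\infty$ and then $\sigma_0,\zeta\to0$ proves the theorem. □

### 4.4 Proof of Lemma 3.2

Assume $\mu(A)>0$ and take $f=\mathbf 1_A/\mu(A)$. Fix $\mathbf x\in A$ and draw $\mathbf y$ from $T_a(\mathbf x,\cdot)$. Since $h\le1/d$, we have $h(\mathbf y)\ge\theta/(2d)$ with probability at least $\theta/2$. By Lemma A.2, $\log h(\mathbf y)$ has variance at most $2aL^2D$. Chebyshev's inequality then gives $T_a\log(1/h)(\mathbf x)=O(\sqrt d)$.

The relative entropy of $T_af$ with respect to $h/\int h$ is nonnegative, so $\operatorname{Ent}T_af\ge\int fT_a\log h-\log\int h$. The right side of Theorem 4.1 is therefore at most

$$\frac1D\log\frac{\int h}{\mu(A)}+o(1).$$

For $\mathbf x\in A$, Markov's inequality gives $M_th(\mathbf x)\le d\,r^{d/2}$ for all but a $1/d$ fraction of $t\in I$. The function $\Psi$ is nonnegative, uniformly continuous on $I\times[0,1]$, and decreasing in $r$. Hence the left side of Theorem 4.1 is at least $\min_{t\in I}\Psi_{\alpha,t}(r)-o(1)$. Comparing the two sides proves the lemma. □

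## 5 HashedTop-1 Data Structure

The construction combines three known ideas. A user selects a random vector from a narrow band, as in CloseTop-1 [2]. Its index is hashed to a smaller range, as in quantize-and-bin [16]. Randomized response is then applied to the hash value, as in local hashing [18].

Given $v\ge0$, set

$$p_0=\frac{1-P}3,\qquad C_1=\sqrt{2/p_0},\qquad k=\lceil p_0e^\varepsilon\rceil,\qquad\kappa=\sqrt{\frac v{1+v}},$$

$$\kappa_1=\kappa+\frac{C_1+2}{(\alpha-\beta)\sqrt d},\qquad\eta=\alpha\kappa_1-\frac{C_1}{\sqrt d}.$$

Let $p_1$ be the probability that a coordinate of a uniform unit vector lies in $[\kappa_1,\kappa_1+d^{-1/2}]$, and let $m=\lceil\log(1/p_0)/p_1\rceil$.

**Algorithm 1: construction.**

1. Publish independent uniform unit vectors $\mathbf a_1,\dots,\mathbf a_m$ and a uniformly random function $\pi:\{0,\dots,m\}\to[k]$.
2. A user with vector $\mathbf x$ finds the first $j$ with $\langle\mathbf a_j,\mathbf x\rangle\in[\kappa_1,\kappa_1+d^{-1/2}]$, and takes $j=0$ if there is none.
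3. The user reports $\pi(j)$ with probability $e^\varepsilon/(e^\varepsilon+k-1)$, and each other value with probability $1/(e^\varepsilon+k-1)$.
4. The server stores each identifier under its reported value.

**Algorithm 2: query.** Compute $B=\{j\in[m]:\langle\mathbf a_j,\mathbf q\rangle\ge\eta\}$, and return the identifiers stored under $\pi(B)$.

**Theorem 5.1.** *Let $v$ range over a fixed bounded subset of $[0,\infty)$, and let $d$ be large. HashedTop-1 is $(\varepsilon,0)$-LDP and $P$-accurate. There is $R=e^{O(1+\sqrt{vd})}$ such that $m\le R(1+v)^{d/2}$ and $\mathbb E|B|\le Re^\varepsilon G_v$. For every $\beta'\in[0,\beta]$, a user with $\langle\mathbf x,\mathbf q\rangle\le\beta'$ is returned with probability at most $2F_v(\beta')+RG_v$.*

*Proof.* Privacy is immediate from step 3.

Write $t=\langle\mathbf x,\mathbf q\rangle$. Conditioned on $j\ne0$ and on $y=\langle\mathbf a_j,\mathbf x\rangle$,

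$$\langle\mathbf a_j,\mathbf q\rangle=ty+\sqrt{(1-t^2)(1-y^2)}\,U,$$

where $U$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

*Accuracy.* A user with $t\ge\alpha$ is missed only if $j=0$, or $|U|>C_1/\sqrt d$, or the report differs from $\pi(j)$. Each event has probability at most $p_0$. For the second, we use $\mathbb EU^2=1/(d-1)$.

*Sizes.* Lemma A.1 gives $p_1\ge(1-\kappa^2)^{d/2}e^{-O(1+\kappa\sqrt d)}$, which proves the bound on $m$. Since $\eta\ge\alpha\kappa$, the same lemma gives $\mathbb E|B|\le m(1-\alpha^2\kappa^2)^{(d-1)/2}$. The bound on $\mathbb E|B|$ follows from

$$\frac{1-\alpha^2\kappa^2}{1-\kappa^2}=1+(1-\alpha^2)v.$$

*Error.* Let $t\le\beta'$. If $t=-1$, then $j\notin B$. Otherwise $j\in B$ requires

$$U\ge\frac{\eta-ty}{\sqrt{(1-t^2)(1-y^2)}}.$$

This threshold decreases in $t$, because its derivative has the sign of $\eta t-y<0$. At $t=\beta'$, its numerator is at least $(\alpha-\beta')\kappa+d^{-1/2}$. So the threshold is at least $\sqrt{v/\bar v(\beta')}+d^{-1/2}$.

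Put $r=1-v/\bar v(\beta')$. By Lemma A.1, $\Pr[j\in B]\le(r-1/d)_+^{(d-2)/2}$. This vanishes if $r\le1/d$. Otherwise it is at most $r^{d/2}\cdot r^{-1}e^{-1/(4r)}\le2F_v(\beta')$.

Finally, condition on the vectors $\mathbf a_1,\dots,\mathbf a_m$ and suppose that $j\notin B$. The report is then uniform and independent of the values of $\pi$ on $B$, so it lies in $\pi(B)$ with probability at most $|B|/k$. Taking expectations and absorbing $1/p_0$ into $R$ completes the proof. □

## 6 The Optimal Error

**Theorem 6.1.** *Fix $0\le\beta<\alpha<1$, $P\in(0,1)$ and $0\le\delta<P/2$. Let $Q^*$ be the infimum of $\mathrm{err}_\beta$ over all non-interactive, $P$-accurate, $(\varepsilon,\delta)$-LDP data structures. Put $W=\rho+(1-\rho)e^{2\varepsilon/d}$ and $\ell=\min\{\varepsilon,d\}$. As $\ell\to\infty$,*

$$W^{-d/2}e^{-o(\ell)}\le Q^*\le W^{-d/2}e^{O(\sqrt\ell)}.$$

*Proof.* Take $v=\bar v(\beta)(1-1/W)$. Since $(1-\alpha^2)\bar v(\beta)=\rho/(1-\rho)$,

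$$1+(1-\alpha^2)v=\frac{W-\rho}{(1-\rho)W}=\frac{e^{2\varepsilon/d}}W.$$

Hence $F_v(\beta)=G_v=W^{-d/2}$. Also $v\le\bar v(\beta)\min\{1,2\varepsilon/d\}$, so Theorem 5.1 gives the upper bound.

By Theorem 3.1, every admissible data structure has either $\mathrm{err}_\beta>F_v(\beta)$ or $\mathrm{err}_\beta\ge\mathrm{err}_0\ge G_ve^{-o(d)}$. So, uniformly in $\varepsilon$,

$$Q^*\ge W^{-d/2}e^{-o(d)}.\tag{6}$$

Fix $\iota\in(0,1)$. If $\varepsilon\ge\iota d$, the error term in (6) is $o(\ell)$. Otherwise, restrict all vectors and queries to a subspace of dimension $d'=\lceil\varepsilon/\iota\rceil\le d$. Applying (6) there gives

$$\log\frac1{Q^*}\le\frac{d'}2(1-\rho)(e^{2\varepsilon/d'}-1)+o(d')\le e^{2\iota}(1-\rho)\varepsilon+o(\varepsilon).$$

By concavity of the logarithm, $(1-\rho)\varepsilon\le\frac d2\log W$. Letting $\iota\to0$ proves the lower bound. □

A data structure might trade error at one threshold against error at another. Up to a factor $e^{o(d)}$, HashedTop-1 realizes every such tradeoff.

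**Theorem 6.2.** *Fix a nonempty finite set $\mathcal B\subset[0,\alpha)$. For every non-interactive, $P$-accurate, $(\varepsilon,\delta)$-LDP data structure, there is one instance of HashedTop-1, with the same $P$ and $\varepsilon$, whose error at every $\beta\in\mathcal B$ is at most $e^{o(d)}\mathrm{err}_\beta$.*

*Proof.* For $\beta\in\mathcal B$, let $v_\beta\in[0,\bar v(\beta)]$ solve $F_{v_\beta}(\beta)=\mathrm{err}_\beta$, and put $v=\max_\beta v_\beta$. Then $F_v(\beta)\le\mathrm{err}_\beta$ for all $\beta\in\mathcal B$. Theorem 3.1, applied at a maximizing threshold, gives $G_v\le e^{o(d)}\mathrm{err}_0\le e^{o(d)}\mathrm{err}_\beta$ for all $\beta\in\mathcal B$. Now apply Theorem 5.1 with far threshold $\max\mathcal B$. □

### 6.1 Time, space, and communication

For $\varepsilon\ll d$, the exponent is asymptotically linear in $\varepsilon$. Tensoring a constant number of copies, as in [2, 4], therefore loses nothing in the exponent.

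**Corollary 6.3.** *Let $d=\omega(\log n)$ and $\varepsilon=\log n$. There is a $P$-accurate $(\varepsilon,0)$-LDP data structure with:*

- *at most $n^{\rho+o(1)}$ false positives in expectation;*
- *expected query time $d\,n^{\rho+o(1)}$, plus time linear in the output size;*
- *$O(n+dn^\rho)$ words of space and $O(\log n)$ bits per report.*

*For fixed $c\in(0,1)$, every non-interactive $P$-accurate data structure with budget $(1-c)\log n$ has at least $n^{\rho+c(1-\rho)-o(1)}$ expected false positives in the worst case.*

*Proof.* Fix an integer $\tau>\bar v(\beta)/\rho$. Run $\tau$ independent copies of HashedTop-1, each with budget $\varepsilon/\tau$, recall $P^{1/\tau}$, and the corresponding $v$ from Theorem 6.1. Store each user in a hash table under the tuple of its reports. A query inspects the product of the $\tau$ sets $\pi(B)$.

By Theorem 5.1, each copy has false positive probability at most $n^{-(1-\rho)/\tau+o(1)}$. It also has $\mathbb E|B|\le n^{\rho/\tau+o(1)}$, and $m\le n^{\bar v(\beta)/\tau+o(1)}\le n^\rho$ for large $n$. Independence and composition give the stated guarantees. The lower bound is Theorem 6.1. □

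## 7 Conclusion

We have determined the worst-case error exponent of non-interactive locally private $(\alpha,\beta,P)$-ANN, for fixed thresholds, fixed recall, $\delta<P/2$, and every relative growth rate of $\varepsilon$ and $d$.

The result is asymptotic, and we have not quantified the $o(\ell)$ term. Unlike the bound of [4], which holds on each dataset, ours concerns the worst dataset and query. Under the metric guarantee $(\varepsilon\|\mathbf x-\mathbf y\|,\delta)$ studied in [4], our lower bound applies with budget $2\varepsilon$, but we do not claim that it is tight there.

## 8 Related Work

The problem and the previous lower bound are due to Aumüller and Jensen [4]. Top-1 was introduced for private counting in the central model [2]. Other locally private similarity mechanisms combine hashing with randomized response [3, 8]. Pagh and Sivertsen [15] study the space needed to separate two inner product thresholds without privacy.

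Spherical filters go back to Becker et al. [6]. Hypercontractivity gives lower bounds for asymmetric filters that are tight when far points are uncorrelated [1, 7]. Kirshanova and Laarhoven [12] treat random instances in the dense regime by spherical rearrangement. O'Donnell, Wu and Zhou [14] compare two positive correlations for symmetric hashing. Lemma 3.2 belongs to this line of work. It handles a general far threshold together with probabilities exponentially small in $d$.

The closest analogue of our upper bound is quantize-and-bin in distributed hypothesis testing [16]. Kochman and Wang [13] analyze its exponent per communicated bit for two Gaussian correlations, and determine the optimum in special cases. Our high-dimensional upper bound is a private counterpart of their scheme. Hadar et al. [10] use binning for correlation estimation.

Differentiating a functional along a heat flow is a classical method [5, 9]. The identities in Lemma 4.2(a) are a first-order, spherical form of the Darboux equation for spherical means [11].

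## A Useful tools

**Lemma A.1 (Spherical caps).** *A coordinate $U$ of a uniform point of $\mathbb S^{d-1}$ has density $c_d(1-u^2)^{(d-3)/2}$, where $c_d=\Theta(\sqrt d)$ and $c_d\le\sqrt{d/(2\pi)}$. For $u\ge0$, we have $\Pr[U\ge u]\le(1-u^2)_+^{(d-1)/2}$.*

*Proof.* The density and its normalization are standard. For $u=\cos\theta$, the tail equals $c_d\int_0^\theta\sin^{d-2}\varphi\,d\varphi$. Substitute $\sin\varphi=\sin\theta\sin\psi$ and use $d\varphi\le\sin\theta\,d\psi$. □

**Lemma A.2 (Heat kernel).** *Draw $\mathbf y$ from $T_\sigma(\mathbf x,\cdot)$. Then $\mathbb E\langle\mathbf x,\mathbf y\rangle=e^{-\sigma(d-1)/D}$, and hence $\mathbb E\|\mathbf x-\mathbf y\|\le2\sqrt\sigma$ for $d\ge5$. Every smooth $\phi$ satisfies $\operatorname{Var}\phi(\mathbf y)\le(2\sigma/D)\sup\|\nabla\phi\|^2$.*

*Proof.* Linear functions are eigenfunctions of $\Delta$ with eigenvalue $-(d-1)$. The variance bound is the local Poincaré inequality under nonnegative Ricci curvature [5, Theorem 4.7.2]. □

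**Lemma A.3 (Minimax [17]).** *Let $Z$ be a compact interval, and let $\mathcal E:\mathbb R\times Z\to\mathbb R$ be continuous, concave in its first argument and convex in its second. Then $\sup_\Theta\min_{z\in Z}\mathcal E(\Theta,z)=\min_{z\in Z}\sup_\Theta\mathcal E(\Theta,z)$.*
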